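# THE DUALITY GAP OF PARITY COVERINGS IN MATROIDS WITHOUT LARGE BOOK MINORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose the elements of a matroid $M$ are grouped into pairs, and let $\nu$ be the largest number of pairs whose union is independent. Lawler defined an upper bound $\tau$ on $\nu$ by means of "parity coverings," and asserted that $\tau=\nu$. The assertion is false, and we determine by how much.

The *book* $B_h$ is the cycle matroid of $h$ triangles on a common edge. If $M$ has no $B_{h+1}$ minor, where $h\ge1$, then $\tau\le(\lfloor h/2\rfloor+1)\nu$. Moreover, the natural linear relaxation, with dependent pairs discarded, has value at most $(h/2+1)\nu$. Representability is not assumed, and both bounds are attained for every $h$. This gives both worst-case ratios exactly for every class of matroids that contains a triangle and is closed under minors and direct sums. With nonnegative weights and the same excluded minor, the integrality gap is at most $h+2$.

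## 1. PROBLEM DEFINITION

Consider a matroid $M$ with rank function $r$ and span operator $sp$, whose finite ground set $E$ is partitioned into *pairs*. A *matching* is a set of pairs with independent union, and $\nu$ is the largest number of pairs in a matching.

A *patch* $(S,T)$ consists of sets $S\subseteq T\subseteq E$. It *covers* each pair that meets $S$ or lies within $T$, and its *cost* is $\lfloor (r(S)+r(T))/2\rfloor$. Let $\tau$ be the least total cost of a list of patches covering all pairs. A covered pair $u$ satisfies $|u\cap S|+|u\cap T|\ge2$. So a patch covers no more pairs of a matching than its cost, and $\nu\le\tau$.

The number $2\tau$ is the minimum rank of a parity covering in the sense of Lawler [6]. A set $A$ of his covering gives the patch $(\tilde A,A)$, where $\tilde A$ contains the elements of $A$ whose mates are outside $A$. Conversely, a patch $(S,T)$ gives the set $A$ formed by $S$ and the pairs within $T$, for which $\tilde A\subseteq S$ and $A\subseteq T$.

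We also consider the linear relaxation. It has a variable $x_u\ge0$ for each independent pair $u$, and the constraints

$$\sum_u |u\cap A|\,x_u\le r(A)\qquad(A\subseteq E).\tag{1.1}$$

Let $\lambda$ be the maximum of $\sum_u x_u$. Let $\sigma$ be the minimum of $r(S)+r(T)$ over single patches covering all independent pairs. Adding the constraints for $S$ and $T$ shows that $2\lambda\le\sigma$.

Theorem 7.3 of [6] asserts that $\tau=\nu$, but this fails for a graphic matroid with six elements (Lemma 2.3). We ask what feature of a matroid controls the error. The answer is the size of its largest book minor. If $M$ has no $B_{h+1}$ minor, where $h\ge1$, then

$$\tau\le(\lfloor h/2\rfloor+1)\,\nu,\qquad \lambda\le(h/2+1)\,\nu,$$

and neither constant can be lowered.

Lovász [9] and Jensen and Korte [4] showed that no algorithm finds $\nu$ with polynomially many independence tests, so the algorithm of [6] cannot work as claimed. Exact formulas of a different form are known for linear matroids [8], [10] and for algebraic matroids [1]. They use flats of an ambient space, which need not be spanned by elements of $E$. The same is true of Vande Vate's relaxation [11] when it is taken over all subspaces, and its gap is $3/2$; see Hirai [3].

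For bounds that use only subsets of $E$, the closest earlier results lie at two extremes. Lee, Sviridenko and Vondrák [7] showed that the gap of (1.1) can grow linearly with the size of the problem. Kaparis, Letchford and Mourtos [5] showed that the parity polytope of a laminar matroid is affinely congruent to a perfect $b$-matching polytope. Laminar matroids have no $B_2$ minor [2], so they fall under our case $h=1$. The case $h=2$ already includes all paving matroids, and with them the standard examples on which $\nu$ is hard to compute.

Our method starts from two ideas of Lovász [8]: contracting an element spanned by every maximum matching, and exchanging pairs so as to move one matching toward a fixed configuration. The main new steps are Lemma 4.2, which treats configurations of arbitrary nullity, and Lemma 5.3, which yields the exact constant for odd $h\ge3$.

Some conventions are needed. We identify a set of pairs with its union when speaking of rank, span or circuits. For a set $N$ of pairs, however, $|N|$ counts pairs. The *nullity* of a set is its number of elements minus its rank. Deleting an element that lies in a circuit of the set lowers the nullity by one, and a set of nullity at most one contains at most one circuit. We shall also use the following fact.

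(1.2) Suppose $X$ contains $k$ circuits, each having an element that is in none of the others. Then $X$ has nullity at least $k$. If the nullity equals $k$, every circuit in $X$ lies within the union $U$ of these $k$ circuits.

Indeed, deleting the $k$ distinguished elements in turn shows that $U$ has nullity at least $k$. If $X$ had nullity $k$ and a circuit of $X$ contained some $e\notin U$, then $X-e\supseteq U$ would have nullity $k-1$.

## 2. BOOKS

The book $B_k=M(K_{1,1,k})$ has a *spine* $p$ and $k$ *pages* $\{g_i,f_i\}$. Each page forms a triangle with $p$, and the rank is $k+1$. Thus $B_1$ is a triangle and $B_2=M(K_4-e)$.

**Lemma 2.1**

Let $I$ be independent, let $p\in I$, and let $f_1,\dots,f_k$ be distinct elements of $sp(I)-I$. Let $C_i$ be the circuit in $I+f_i$. Suppose each $C_i$ contains $p$, and also contains an element $g_i\in I-p$ that lies in no other $C_j$. Then $M$ has a $B_k$ minor.

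*Proof:*

Restrict $M$ to $I\cup\{f_1,\dots,f_k\}$ and contract $I-\{p,g_1,\dots,g_k\}$. In this minor $\{p,g_1,\dots,g_k\}$ is a base, and each $\{p,g_i,f_i\}$ is a circuit.

If $X$ meets exactly $s$ of the sets $\{g_i,f_i\}$, then $X+p$ has rank $s+1$. If $X$ contains $p$ or one of these sets, it spans $p$ and has rank $s+1$. Otherwise it has $s$ elements and rank $s$. This is the rank function of $B_k$. ∎

**Lemma 2.2**

Suppose $M$ has no $B_{h+1}$ minor. Let $p$ be a nonloop, and put $r'(X)=r(X+p)-1$. If each of the sets $T_1,\dots,T_m\subseteq E-sp(p)$ spans $p$, then

$$r'(T_1\cup\dots\cup T_m)\le h+\sum_{i=1}^m\bigl(r'(T_i)-1\bigr).$$

*Proof:*

Call $T_i$ *fresh* if adding it to $T_1\cup\dots\cup T_{i-1}$ raises $r'$ by the full amount $r'(T_i)$. It suffices to show that at most $h$ sets are fresh.

By submodularity, the $r'$-rank of the union of the fresh sets is the sum of their $r'$-ranks. None of their elements has $r'$-rank zero, so they are disjoint.

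In each fresh $T_i$ choose a minimal set $X_i$ spanning $p$, and choose $f_i\in X_i$. Then $X_i+p$ is a circuit with at least three elements. The union of $\{p\}$ and the nonempty sets $X_i-f_i$ is independent. Lemma 2.1 now gives a book with one page for each fresh set. ∎

**Lemma 2.3**

Let $h\ge1$, and let $M$ be $B_h$ together with a coloop $c$. Take as pairs the pages and $\{p,c\}$. Then $\nu=1$, $\lambda\ge h/2+1$ and $\tau\ge\lfloor h/2\rfloor+1$.

*Proof:*

Each pair is independent and spans $p$, so $\nu=1$.

Give the value $1$ to $\{p,c\}$ and $1/2$ to each page. As a vector on the elements, this is the average of two independent sets, so it satisfies (1.1). Hence $\lambda\ge h/2+1$. It also follows that a patch covering $\{p,c\}$ and $j$ pages has $r(S)+r(T)\ge j+2$. Its cost is therefore at least $(j+1)/2$.

Likewise, (1.1) holds if we give $1$ to any one page, $1/2$ to the other pages, and $0$ to $\{p,c\}$. So any patch covering $j\ge1$ pages has $r(S)+r(T)\ge j+1$, and costs at least $j/2$.

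Thus $\tau\ge(h+1)/2$, and $\tau$ is an integer. ∎

## 3. PROBLEM REDUCTIONS

Throughout Sections 3–5, $h\ge1$ is an integer and $M$ has no $B_{h+1}$ minor.

A dependent pair $u$ belongs to no matching, and the patch $(\emptyset,u)$ covers it at no cost. In proving upper bounds on $\tau$ and $\sigma$, we may therefore delete all dependent pairs.

For a nonloop $p$, let $M_p$ be the matroid on $E$ with rank function $r'(X)=r(X+p)-1$, and with the same pairs. This is the contraction of $p$, with $p$ retained as a loop. It also has no $B_{h+1}$ minor. Its matchings are the matchings of $M$ that do not span $p$.

**Lemma 3.1**

$$\tau(M)\le\tau(M_p)+\lfloor h/2\rfloor+1,\qquad \sigma(M)\le\sigma(M_p)+h+2.$$

*Proof:*

Put $Z=sp(p)$. Take a cheapest list of patches $(S_i,T_i)$ for $M_p$, and remove $Z$ from all its sets. This does not change the numbers $c_i=r'(S_i)+r'(T_i)$, and every pair disjoint from $Z$ remains covered.

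Let $J$ be the set of indices $i$ for which $T_i$ spans $p$ in $M$. The other patches cost the same in $M$ as in $M_p$. Replace the patches indexed by $J$, of which there may be none, with the single patch

$$S=Z\cup\bigcup_{i\in J}S_i,\qquad T=Z\cup\bigcup_{i\in J}T_i.$$

All pairs are now covered. By Lemma 2.2,

$$r(S)+r(T)\le 2+h+\sum_{i\in J}(c_i-1)\le 2+h+2\sum_{i\in J}\lfloor c_i/2\rfloor.$$

This proves the first inequality.

For the second, let $(S',T')$ attain $\sigma(M_p)$. Let $W$ be the union of the pairs that are disjoint from $Z$, independent in $M$, and dependent in $M_p$. Each such pair spans $p$ and has $r'$-rank one, so $r'(W)\le h$ by Lemma 2.2. The patch $(S'\cup Z,\ T'\cup Z\cup W)$ covers all independent pairs of $M$. Its two ranks sum to at most $\sigma(M_p)+h+2$. ∎

Call the problem *reduced* if there is at least one pair, every pair is independent, and no element is spanned by every maximum matching. Sections 4 and 5 concern reduced problems.

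## 4. FRAMES

Let $N$ be a maximum matching. A pair can raise the rank of $N$, or of any superset of $N$, by at most one.

If the pair $y$ is not within $sp(N)$, then $N+y$ contains exactly one circuit, denoted $C(N,y)$. This circuit meets both $y$ and $N$. If it meets the pair $u\in N$, then $N-u+y$ is again a maximum matching.

Put $d=r(E)-2\nu$. A *frame* $(N,Y)$ consists of a maximum matching $N$ and a set $Y$ of $d$ further pairs such that $G=N\cup Y$ spans $E$. Every maximum matching can be extended to a frame by repeatedly adding any pair that raises the rank. The set $G$ has nullity $d$.

Write each $y\in Y$ as $\{c_y,f_y\}$, with $c_y\notin sp(N)$. The elements of $N$ and the elements $c_y$ form a base $I$, and $C(N,y)$ is the circuit in $I+f_y$.

For distinct $y,z\in Y$ the set $N+y+z$ has nullity two. Hence:

(4.1) A subset of $N+y+z$ that omits an element of $C(N,y)$ contains at most one circuit.

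The *graph* of the frame has the pairs of $G$ as nodes. It joins $y\in Y$ to $u\in N$ when $C(N,y)$ meets $u$. Every $y\in Y$ has a neighbor.

**Lemma 4.1**

If $y,z\in Y$ are both adjacent to $u$, then $C(N,y)\cap u=C(N,z)\cap u$.

*Proof:*

The set $N-u+y+z$ has $\nu+1$ pairs, so it contains a circuit $D$. This circuit differs from $C(N,z)$, which meets $u$. If some $e\in u$ belonged to $C(N,y)$ but not to $C(N,z)$, then both $D$ and $C(N,z)$ would omit $e$, contrary to (4.1). The other inclusion is symmetric. ∎

The next proof extends the exchange argument that Lovász [8] used for configurations of nullity two.

**Lemma 4.2**

For each $y\in Y$, the circuit $C(N,y)$ contains an element of $I$ that lies in no circuit $C(N,z)$ with $z\in Y-y$.

*Proof:*

Put $f=f_y$, and suppose that $C(N,y)-f$ lies within the union of the other circuits. Since the problem is reduced, some maximum matching $N'$ does not span $f$. Choose one with as many pairs in $G$ as possible.

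The set $N'+f$ has rank $2\nu+1$, and $G$ spans $E$. We can therefore add pairs $v_1,\dots,v_{d-1}$ of $G$ to $N'+f$, each raising the rank by one, and obtain a spanning set. Put

$$H=sp(N'+v_1+\dots+v_{d-1}).$$

The rank of $H$ is at most $r(E)-1$, while $H+f$ spans $E$. Thus $f\notin H$.

Each circuit $C(N',v_i)$ lies within $G$. Otherwise we could exchange $v_i$ for a pair of $N'$ outside $G$. The result would be a maximum matching within $H$, hence not spanning $f$, and with more pairs in $G$.

These $d-1$ circuits therefore lie in $H\cap(G-f)$. Each has an element of its own, in $v_i$. Since $f$ lies in a circuit of $G$, the set $G-f$ has nullity $d-1$. By (1.2), every circuit in $G-f$ lies within $H$.

In particular, $H$ contains $C(N,z)$ for every $z\in Y-y$. It then contains $C(N,y)-f$, and so it contains $f$, a contradiction. ∎

**Theorem 4.3**

In every frame of a reduced problem, each pair of $N$ has at most $h$ neighbors. Consequently $r(E)\le(h+2)\nu$.

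*Proof:*

Suppose $u\in N$ has $h+1$ neighbors. By Lemma 4.1, their circuits share an element $p\in u$. By Lemma 4.2, each also has an element of $I$ that is in none of the others. This element is not $p$, since $h+1\ge2$. Lemma 2.1 now gives a $B_{h+1}$ minor, a contradiction.

Every pair of $Y$ has a neighbor, so $d\le h\nu$. ∎

## 5. PENCILS

Theorem 4.3 will suffice for even $h$. For odd $h$ we must save a further half unit of cost for each pair of $N$. In this section the problem is reduced and $h\ge2$.

Each circuit $C(N,y)$ lies within one component of the graph of a frame. These are the fundamental circuits of a base of $G$, so the restriction of $M$ to $G$ is the direct sum of its restrictions to the components. Hence every circuit in $G$ lies within one component.

It follows that two pairs are in the same component exactly when they are linked by a sequence of pairs in which consecutive members meet a common circuit of $G$. The components thus depend only on $G$. The nullity of a component is its number of pairs from $Y$.

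If $y\in Y$ is adjacent to $u\in N$, then $(N-u+y,\ Y-y+u)$ is another frame with the same $G$. We call this change a *pivot*.

A *pencil* is a component with one pair from $N$ and $h$ pairs from $Y$. Equivalently, it is a component with $h+1$ pairs and nullity $h$. Pivots therefore preserve pencils.

**Lemma 5.1**

If some frame has no pencil, then $r(E)\le(h+1)\nu$.

*Proof:*

Consider a component with $s$ pairs from $N$ and $t$ pairs from $Y$. Here $s\ge1$. The component has at most $hs$ edges by Theorem 4.3, and at least $s+t-1$ edges. So $t\le(h-1)s+1$.

Suppose equality holds. Then the component is a tree, and each of its pairs from $N$ has exactly $h$ neighbors. It is not a pencil, so $s\ge2$, and some $y\in Y$ has distinct neighbors $u,u'$ in it. Pivot on $y$ and $u$, and put $N^*=N-u+y$. In the new frame, $u'$ has the following neighbors.

(a) The pair $u$, because $C(N^*,u)=C(N,y)$.

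(b) Each former neighbor $z\ne y$ of $u'$. Such a pair was not adjacent to $u$, because the component was a tree. Its circuit is therefore unchanged.

(c) Each former neighbor $z\ne y$ of $u$. Here $C(N,z)$ meets $u$ and misses $u'$. The circuit $C(N^*,z)$ misses $u$, so it is a different circuit in $N+y+z$. By (4.1), it cannot also miss $u'$.

Thus $u'$ has at least $2h-1>h$ neighbors, contrary to Theorem 4.3. So $t\le(h-1)s$ in every component, and $d\le(h-1)\nu$. ∎

**Lemma 5.2**

The union of any two pairs of a pencil is a circuit. Any $j\ge1$ of its pairs have rank $j+1$.

*Proof:*

Let $u,y$ be distinct pairs of the pencil. After a pivot, if necessary, we have $u\in N$. Then $C(N,y)$ is the only circuit in $u\cup y$.

Since $h\ge2$, Lemma 4.1 shows that every element of $C(N,y)\cap u$ also lies in another circuit $C(N,z)$. The element supplied by Lemma 4.2 must therefore be $c_y$. So the circuit contains all of $y$. Reversing the roles of $u$ and $y$ shows that it also contains all of $u$.

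Each pair after the first consequently raises the rank by at most one. The whole pencil has rank $2(h+1)-h=h+2$, so each raises it by exactly one. ∎

**Lemma 5.3**

Let $(N,Y)$ be a frame with as few pencils as possible, and suppose it has a pencil $P$. Then every maximum matching contains a pair lying within $T=sp(P)$.

*Proof:*

Put $R=G-P$. The restriction to $G$ is the direct sum of the restrictions to $P$ and $R$. So $R$ has nullity $d-h$, and none of its pairs lies within $T$.

Suppose some maximum matching $N'$ has no pair within $T$. Choose one with as many pairs in $R$ as possible. Extend it to a frame by adding pairs of $R$ until $R$ is spanned, and then adding pairs of $P$. Call the two sets of added pairs $Y_R$ and $Y_P$. We shall show that this new frame has fewer pencils.

*Step 1. We have $|Y_P|=h$, and every circuit in $R$ lies within the new frame.*

For $v\in Y_R$ the circuit $C(N',v)$ lies within $R$. Otherwise an exchange would improve the choice of $N'$. By (1.2), $|Y_R|\le d-h$, and so $|Y_P|\ge h$.

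Let $y,z\in Y_P$ be distinct. The set $N'+y+z$ contains the two different circuits $y\cup z$ and $C(N',z)$. If a pair of $N'$ were adjacent to $y$ but not to $z$, both circuits would miss it, contrary to (4.1).

So all members of $Y_P$ have the same nonempty set of neighbors. Theorem 4.3 gives $|Y_P|\le h$. Hence $|Y_P|=h$ and $|Y_R|=d-h$, and the second part of (1.2) completes the step.

*Step 2. The new component containing $Y_P$ is not a pencil.*

Suppose it is, and let $v$ be its pair from $N'$. Then $v\cup y$ is dependent for each $y\in Y_P$, and $v$ is not within $T$. Thus $v$ raises by exactly one the rank of any subset of $T$ containing a pair of $Y_P$.

Let $w$ be the one pair of $P$ outside $Y_P$, and take distinct $y,z\in Y_P$. By submodularity and Lemma 5.2,

$$r(v\cup w)\le r(v\cup w\cup y)+r(v\cup w\cup z)-r(v\cup w\cup y\cup z)=4+4-5=3.$$

So $r(v\cup u)\le3$ for all $h+1$ pairs $u$ of $P$.

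Write $v=\{a,b\}$ with $a\notin T$, and contract $a$. Ranks of subsets of $T$ do not change, and $b$ is now a nonloop spanned by every pair of $P$. It is not parallel to an element of one of these pairs, since that element would then be spanned by another pair of $P$, contrary to Lemma 5.2.

Thus $b$ forms a triangle with each pair of $P$. Since $P$ has rank $h+2$, the element $b$ and one element from each pair form an independent set. Lemma 2.1 gives a $B_{h+1}$ minor, a contradiction.

*Step 3. Every pencil $Q$ of the new frame is a pencil of the old frame, other than $P$.*

By Step 2, $Q$ consists of $h$ pairs of $Y_R$ and their common neighbor. Their circuits lie within $R$. So $Q\subseteq R$, and $Q$ lies within one old component.

Any circuit in $G$ that meets $Q$ lies within $R$. By Step 1 it lies within the new frame, and hence within $Q$. Thus $Q$ is an entire old component. It has $h+1$ pairs and nullity $h$, so it is an old pencil.

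The new frame therefore has fewer pencils than $(N,Y)$, a contradiction. ∎

## 6. APPROXIMATE DUALITY THEOREM

For the case $h=1$ only, we use the following structure theorem of Lovász ([8]; see also [10, Chapter 11]). It holds in every matroid.

*If all pairs are independent and there is at least one, then at least one of the following holds.*

(6.1) $r(E)=2\nu+1$.

(6.2) The pairs can be divided into two nonempty sets whose maximum matching sizes sum to $\nu$.

(6.3) Some pair is spanned by every maximum matching.

(6.4) There is a *nontrivial double flower*. This is a set $D$ of $\nu+2$ pairs, of rank $2\nu+2$, containing two distinct minimal dependent sets of pairs $D_1,D_2$ that have a pair in common.

**Theorem 6.1** (Approximate Parity Duality Theorem)

Let $h\ge1$, and let $M$ be a matroid with no $B_{h+1}$ minor. For every pairing of its elements,

$$\nu\le\tau\le(\lfloor h/2\rfloor+1)\,\nu,\qquad 2\lambda\le\sigma\le(h+2)\,\nu.$$

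The upper bounds on $\tau$ and $\lambda$ are attained for every $h$.

*Proof:*

Section 1 gives $\nu\le\tau$ and $2\lambda\le\sigma$, and Lemma 2.3 supplies the examples. We prove the remaining two inequalities by induction on the number of independent pairs. Delete the dependent pairs. If no pair remains, there is nothing to prove.

If some element $p$ is spanned by every maximum matching, then $\nu(M_p)\le\nu-1$. Also $M_p$ has fewer independent pairs, because $p$ is a loop of it. Both inequalities follow from the inductive assumption and Lemma 3.1.

We may therefore assume that the problem is reduced. By Theorem 4.3, the patch $(\emptyset,E)$ shows that $\sigma\le(h+2)\nu$. For $\tau$ we distinguish two cases.

*Case 1: $h\ge2$.* Choose a frame with as few pencils as possible. If it has none, then by Lemma 5.1 the patch $(\emptyset,E)$ costs at most

$$(h+1)\nu/2\le(\lfloor h/2\rfloor+1)\nu.$$

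If it has a pencil $P$, then the patch $(\emptyset,sp(P))$ costs $\lfloor(h+2)/2\rfloor=\lfloor h/2\rfloor+1$. By Lemma 5.3, the pairs it leaves uncovered contain no matching of size $\nu$. Apply the inductive assumption to those pairs.

*Case 2: $h=1$.* Under (6.1) the patch $(\emptyset,E)$ costs $\nu$. Under (6.2) we apply the inductive assumption to both sets. Alternative (6.3) is excluded because the problem is reduced.

Under (6.4), choose pairs $y\in D_1-D_2$ and $z\in D_2-D_1$. The set $D$ has nullity two. Deleting $y$ and then $z$ lowers the nullity each time, so $N=D-y-z$ is a maximum matching. The circuits $C(N,y)$ and $C(N,z)$ meet precisely the pairs of $D_1$ and $D_2$, respectively. Extend $N+y+z$ to a frame. A pair common to $D_1$ and $D_2$ then has two neighbors, contrary to Theorem 4.3. ∎

We now pass from single matroids to classes. Ratios are taken over all paired matroids in the class with $\nu\ge1$.

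**Corollary 6.2**

Let $\mathcal M$ be a class of matroids that contains $B_1$ and is closed under minors and direct sums. Put $h=\sup\{k: B_k\in\mathcal M\}$. Then

$$\sup\frac{\tau}{\nu}=\Bigl\lfloor\frac h2\Bigr\rfloor+1,\qquad \sup\frac{\lambda}{\nu}=\frac h2+1,$$

where both are infinite if $h$ is. In particular, Lawler's equation $\tau=\nu$ holds throughout $\mathcal M$ if and only if $M(K_4-e)\notin\mathcal M$. Otherwise it fails by a factor of at least two.

*Proof:*

Theorem 6.1 gives the upper bounds. A coloop is a minor of $B_1$, so $\mathcal M$ contains the example of Lemma 2.3 for each of its books. ∎

**Corollary 6.3**

In a minor-closed class of matroids, each of the ratios $\tau/\nu$ and $\lambda/\nu$ is bounded if and only if the class omits $M(K_{2,k})$ for some $k$.

*Proof:*

Deleting the spine of $B_k$ leaves $M(K_{2,k})$. A class omitting the latter thus omits all large books, and Theorem 6.1 applies.

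Conversely, regard $K_{2,k+2}$ as $k+2$ paths of length two with common ends. Contract an edge of one path and delete an edge of another. The resulting matroid is $B_k$ together with a coloop, and Lemma 2.3 applies. ∎

For example, $B_3$ is connected and is not a paving matroid. Hence $\tau\le2\nu$ for every pairing of a direct sum of paving matroids. The factor two is attained, since $B_2$ and a coloop are both paving.

## 7. THE WEIGHTED PROBLEM

Books also govern whether the weighted integrality gap is bounded.

**Theorem 7.1**

Let $h\ge1$, let $M$ have no $B_{h+1}$ minor, and let the pairs have weights $w_u\ge0$. Form a matching $N$ greedily, examining the pairs in order of nonincreasing weight. Then every nonnegative solution of (1.1) satisfies

$$\sum_u w_ux_u\le(h+2)\,w(N).$$

*Proof:*

Fix $t>0$, and let $L_t$ be the set of independent pairs of weight at least $t$. Then $N_t=N\cap L_t$ is a maximal matching within $L_t$. Put $S=sp(N_t)$.

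Add to $N_t$, one at a time, pairs of $L_t$ that are disjoint from $S$ and raise the rank, until none remains. By maximality, each raises the rank by exactly one. Let $Y$ be the set of added pairs, and put $T=sp(N_t\cup Y)$. The patch $(S,T)$ covers $L_t$.

The elements of $N_t$, together with one element from each pair of $Y$, form an independent set. For $y\in Y$, the circuit in $N_t+y$ contains both elements of $y$ and at least one element of $N_t$. By Lemma 2.1, each element of $N_t$ lies in at most $h$ of these circuits. Hence $|Y|\le2h|N_t|$, and

$$2\sum_{u\in L_t}x_u\le r(S)+r(T)=4|N_t|+|Y|\le(2h+4)|N_t|.$$

Integrating over $t$ proves the theorem. ∎

For matroids with no $B_{h+1}$ minor, the worst weighted gap thus lies between $h/2+1$ and $h+2$. We have not determined its exact value.

## REFERENCES

[1] A. Dress and L. Lovász, "On Some Combinatorial Properties of Algebraic Matroids," Combinatorica 7, 39–48 (1987).

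[2] T. Fife and J. Oxley, "Laminar Matroids," arXiv:1606.08354 (2016).

[3] H. Hirai, "On Integral Polytopes Related to Edmonds' Problem," arXiv:2609.19703 (2026).

[4] P. M. Jensen and B. Korte, "Complexity of Matroid Property Algorithms," SIAM J. Comput. 11, 184–190 (1982).

[5] K. Kaparis, A. N. Letchford and I. Mourtos, "On Matroid Parity and Matching Polytopes," Discrete Appl. Math. 284, 322–331 (2020).

[6] E. L. Lawler, "Matroids with Parity Conditions: A New Class of Combinatorial Optimization Problems," Memorandum ERL-M334, Electronics Research Laboratory, University of California, Berkeley (1971).

[7] J. Lee, M. Sviridenko and J. Vondrák, "Matroid Matching: The Power of Local Search," SIAM J. Comput. 42, 357–379 (2013).

[8] L. Lovász, "Matroid Matching and Some Applications," J. Combin. Theory Ser. B 28, 208–236 (1980).

[9] L. Lovász, "The Matroid Matching Problem," Algebraic Methods in Graph Theory (Szeged, 1978), North-Holland, 495–517 (1981).

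[10] L. Lovász and M. D. Plummer, Matching Theory, North-Holland (1986).

[11] J. H. Vande Vate, "Fractional Matroid Matchings," J. Combin. Theory Ser. B 55, 133–145 (1992).
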